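# The Simplex Method with Random Pivots Is Not Polynomial on Polymatroids

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct polymatroids on $n$ elements on which the simplex method, choosing an improving edge uniformly at random, makes $2^{\Omega(n^{1/3})}$ pivot steps with high probability. This happens for a linear objective from a suitable starting vertex, and for a fractional linear objective from the origin. The polymatroid function is given by a formula that can be evaluated in polynomial time. Variants of the construction give worst-case lower bounds of $2^{\Omega(n)}$ for the greatest increment rule and $2^{\Omega(\sqrt n)}$ for the steepest edge rule. The latter bound also holds for the least often selected rule, when it counts edge directions and breaks ties in a suitable fixed order.

Polymatroids are the polytopes on which the greedy algorithm works (Edmonds [7]). Their vertices and edges were described by Bixby, Cunningham and Topkis [2] and by Topkis [13], and paths on them are studied in [14] and [4]. They have only $O(n^2)$ edge directions, so every vertex has a monotone path of length $O(n^2)$ to the optimum of a linear objective (Blanchard, De Loera and Louveaux [5]). One might therefore expect the pivoting rule to be unimportant. Indeed, Theorem 4.11 of Zhang [16] asserts that every rule stops within $O(n^5)$ steps, even for a fractional objective. The introduction of the preprint version of [5] also states that all rules are polynomial on polymatroids, although the bound proved there concerns shortest paths.

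We show that this assertion fails even for the usual rules, and that randomization does not repair it. Zhang's theorem for matroids has a separate proof and is not affected.

For general linear programs, lower bounds for the three deterministic rules are due to Jeroslow [10], Goldfarb and Sit [9], and Disser, Friedmann and Hopp [6]. For the random edge rule, superpolynomial bounds were proved by Matoušek and Szabó [11] on abstract cubes, and by Friedmann, Hansen and Zwick [8] on linear programs arising from Markov decision processes. These constructions do not give polymatroids. Our bounds are in terms of the size of the ground set. Since a polymatroid may have exponentially many facets, we claim no new bound in terms of the number of inequalities.

We take from [8] the general plan of simulating a binary counter while making its shortcuts unlikely. The passage to continuous time is used, for example, in [1], and Black [3] uses Minkowski sums to confine monotone paths on lattice polytopes. Our mechanism is the following. Section 3 builds a counter whose shortcuts all lie in a fixed set of $O(n)$ directions. Section 4 lets many such counters share these directions, so that by running they block one another's shortcuts. Section 5 treats the deterministic rules and Section 6 the fractional problem.

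## 1 Introduction

Let $S$ be a set of $n$ elements, and let $f:2^S\to\mathbf R$ be submodular with $f(\emptyset)=0$. Write $\mathbf x(A)=\sum_{i\in A}x_i$. The *base polytope* of $f$ is

$$\mathbf B(f)=\{\mathbf x\in\mathbf R^S:\ \mathbf x(A)\le f(A)\text{ for all }A\subseteq S,\ \ \mathbf x(S)=f(S)\}.$$

If $f$ is also nondecreasing, it is a *polymatroid function*, and $\mathbf B(f)$ is a face of the *polymatroid*

$$\mathbf P(f)=\{\mathbf x\ge \mathbf 0:\ \mathbf x(A)\le f(A)\text{ for all }A\subseteq S\}.$$

The problem studied here is

$$\max\Big\{\frac{c_0+\mathbf c^T\mathbf x}{d_0+\mathbf d^T\mathbf x}:\ \mathbf x\in\mathbf P(f)\Big\},\tag{1}$$

where the denominator is positive on $\mathbf P(f)$. The objective is linear when $\mathbf d=\mathbf 0$. As in [16], the simplex method moves along edges, so no pivot is degenerate.

**Algorithm SM**

**Step 0** Take a starting vertex $\mathbf x$ of $\mathbf P(f)$.

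**Step 1** If no neighbour of $\mathbf x$ has a larger objective value, stop. Otherwise replace $\mathbf x$ by such a neighbour, chosen by the pivoting rule, and repeat Step 1.

**Definition 1.1 (Pivoting rules)**
Among the improving edges,

1) the *random edge rule* takes one uniformly at random;
2) the *greatest increment rule* takes one with the largest gain in objective value;
3) the *steepest edge rule* takes one with the largest gain per unit of Euclidean length;
4) the *least often selected rule* takes one whose direction has been used least often so far, with ties broken by a fixed order of the directions.

Rule 4) is Zadeh's rule [15], with directions in place of entering variables. We call a family of polymatroid functions *explicit* if the functions are integer valued and can be evaluated in time polynomial in $n$.

**Theorem 1.2**
*There is an explicit family of polymatroid functions, one on $n$ elements for each large $n$, on which the random edge rule makes $2^{\Omega(n^{1/3})}$ pivot steps with probability $1-2^{-\Omega(n^{1/3})}$ in each of the following cases:*

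1) *for a suitable linear objective and a suitable starting vertex;*
2) *for a suitable fractional linear objective, starting from the origin.*

**Theorem 1.3**
*There are explicit families of polymatroid functions, with linear objectives and starting vertices, on which*

1) *the greatest increment rule makes $2^{\Omega(n)}$ pivot steps, however ties are broken;*
2) *the steepest edge rule makes $2^{\Omega(\sqrt n)}$ pivot steps, however ties are broken;*
3) *the least often selected rule makes $2^{\Omega(\sqrt n)}$ pivot steps, for a suitable tie-breaking order.*

## 2 Vertices and Partial Orders

For an ordering $\pi$ of $S$, we say that $x$ is *above* $y$ if $x$ precedes $y$. Let $A_x$ be the set of elements above $x$. The greedy vector $\mathbf x^\pi$ has coordinates $f(A_x+x)-f(A_x)$. For distinct $x,y\notin A$ put

$$\Delta_{xy}f(A)=f(A+x)+f(A+y)-f(A)-f(A+x+y).$$

Submodularity means that all these numbers are nonnegative. If $x$ is immediately above $y$, interchanging them adds $\Delta_{xy}f(A_x)(\mathbf e_y-\mathbf e_x)$ to $\mathbf x^\pi$.

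We write partial orders as $x\succ y$, with $x$ above $y$. A *cover* is a pair $x\succ y$ with no element strictly between. The next lemma collects known facts ([7], [2], [13]; see also [12]).

**Lemma 2.1**

1) *The vertices of $\mathbf B(f)$ are the greedy vectors. The orderings that generate a given vertex are the linear extensions of a partial order.*
2) *The edges at this vertex correspond to the covers of the partial order. The edge of the cover $x\succ y$ has direction $\mathbf e_y-\mathbf e_x$. Its other end is obtained by interchanging $x$ and $y$ in any linear extension in which they are consecutive.*
3) *For a positive combination of submodular functions, the partial order at $\pi$ is generated by the partial orders of the summands at $\pi$.*
4) *Every edge of a polymatroid has direction $\pm\mathbf e_x$ or $\mathbf e_y-\mathbf e_x$.*

We call the move in 2) the *pivot* $(x,y)$. For a linear objective with coefficients $c(x)$, which we call *costs*, it is improving exactly when $c(x)<c(y)$.

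For linear objectives it suffices to work on $\mathbf B(f)$ with an arbitrary submodular $f$. Adding a large multiple of $|A|$ makes $f$ increasing and only translates $\mathbf B(f)$. Adding a large constant to all costs changes no gain within $\mathbf B(f)$. It also makes the edges of $\mathbf P(f)$ that leave $\mathbf B(f)$, which have directions $-\mathbf e_x$, non-improving. Elements on which $f$ does not depend can be added to reach any larger value of $n$.

Let $[\,\cdot\,]$ be 1 if the enclosed statement holds and 0 otherwise. For $H\subseteq S$ with $|H|\ge 2$ we use the submodular functions

$$\alpha_H(A)=[A\cap H\ne\emptyset],\qquad \beta_H(A)=-[H\subseteq A].$$

At an ordering $\pi$, the partial order of $\alpha_H$ puts the top element of $H$ above the rest of $H$. That of $\beta_H$ puts the bottom element of $H$ below the rest of $H$.

**Remark**
Lemma 4.10(3) of [16] states that a pivot $(x,y)$ changes no relation other than the one between $x$ and $y$. This is where the proof of the $O(n^5)$ bound fails. For $f=\alpha_{\{1,2,3\}}$, the relation $1\succ3$ holds at $\mathbf e_1$ but not at its neighbour $\mathbf e_2$.

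**Lemma 2.2**
*Let $Q_1,\dots,Q_r$ be partial orders on sets $S_1,\dots,S_r$, any two of which meet exactly in $R$. Suppose that all of them induce the same chain on $R$. Then their union generates a partial order. Its covers are the covers of the $Q_i$ that have an element outside $R$, together with the pairs in $R$ that are covers in every $Q_i$.*

**Proof**
Cut a descending sequence of relations at its elements of $R$. Each piece lies in a single $Q_j$, so these elements descend strictly in $R$. Hence there is no cycle. Moreover, a sequence that leaves $S_i$ and returns does so at two elements $r\succ r'$ of $R$, and this excursion can be replaced by the relation $r\succ r'$ of $Q_i$. So no new relation arises within $S_i$, and a cover of $Q_i$ can be destroyed only if it is such a pair $r,r'$. Finally, two comparable elements that lie in no common $S_i$ have an element of $R$ between them. □

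## 3 A Polymatroid Counter

Fix $K\ge2$ and put $N=2K$. The *ruler* $R$ is the following sequence of $4N+2$ elements, listed from top to bottom:

$$g_N^*,\,q_N^*,\,\dots,\,g_1^*,\,q_1^*,\,p^*,\,p,\,q_1,\,g_1,\,\dots,\,q_N,\,g_N .$$

A *gap* is a pair of consecutive elements of $R$. Let $h=g_N^*$, and let $R^+$ be the part of the ruler from $h$ down to $p$.

The ground set $V$ of the counter consists of $R$, the *messengers* $u_1,\dots,u_N$ and the *sweepers* $z_1,\dots,z_N$. The *level* of $u_j$ and $z_j$ is $\ell(j)=\lceil j/2\rceil$. Each level will store one bit. We also write $u_0=p$ and $u_{N+1}=h$. The costs are

$$c(q_j)=1,\qquad c(u_j)=N+2-j\ \ (1\le j\le N),\qquad c(p)=N+2,$$
$$c(z_{2k})=N+1+2k,\qquad c(z_{2k-1})=N+2+2k,\qquad c(g_j)=2N+3,$$

and $c(x^*)=-c(x)$. The function of the counter is

$$F=\rho+(4N+7)(F_0+F_1+F_2),\tag{2}$$

with the four parts defined as follows. First,

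$$\rho=\sum_{\text{gaps }G}\alpha_G,\qquad F_0=\sum_{j<N}\big(\alpha_{\{u_j,q_{j+1}\}}+\alpha_{\{z_j,q_{j+1}\}}\big).$$

A *latch of type $j$* is a set consisting of $g_j,u_j,z_j$ and, for each level $l>\ell(j)$, exactly one of $u_{2l-1}$ and $z_{2l}$. Let $F_1$ be the sum of $\beta_H$ over all latches $H$, that is,

$$F_1(A)=-\sum_{j=1}^N[g_j,u_j,z_j\in A]\prod_{l>\ell(j)}\big([u_{2l-1}\in A]+[z_{2l}\in A]\big).$$

Say that $A$ *splits* level $k$ if $z_{2k-1}\in A$ and $z_{2k}\notin A$. Let $\chi_j(A)=1$ if $A$ splits no level larger than $\ell(j)$, and $\chi_j(A)=0$ otherwise. If $A$ splits some level, let $\kappa(A)=2k$ for the largest such level $k$. Otherwise let $\kappa(A)$ be the least $j$ with $z_j\notin A$, or $N+1$ if there is none. In this second case $\kappa(A)$ is odd.

Let $\Gamma[r,s]$ be the sum of $\alpha_{\{u_i,u_{i'}\}}$ over $r\le i<i'\le s$. For even $j\ge4$ let $T_j=\{u_{j-2},u_j,u_{j+1},\dots,u_{N+1}\}$. Put

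$$\varphi_j=\begin{cases}\Gamma[0,j-1]+\Gamma[j+1,N+1],& j\text{ odd},\\ \Gamma[1,j-2]+\Gamma[j+1,N+1]+\alpha_{T_j},& j\text{ even},\end{cases}$$

where $\alpha_{T_j}$ is omitted for $j=2$. Finally, let

$$L=R^+\cup\{u_1,\dots,u_N\},\qquad L_j=L\cup\{z_1,\dots,z_{j-1}\},\qquad M=20(N+2)^2,$$

$$F_2(A)=\varphi_{\kappa(A)}(A)-\sum_{j=1}^N M^j\,\chi_j(A)\,[z_j\in A]\,|A\cap L_j| .\tag{3}$$

The function $F$ is integer valued, has $F(\emptyset)=0$, and can be evaluated in polynomial time.

**Lemma 3.1**
*The function $F_2$, and hence $F$, is submodular. More precisely:*

1) *for $x,y\in L$, we have $\Delta_{xy}F_2(A)=\Delta_{xy}\varphi_j(A)$ with $j=\kappa(A)$;*
2) *for $x\in L_j$, the number $\Delta_{z_jx}F_2(A)$ is positive if $\chi_j(A)=1$, and zero otherwise;*
3) *for all other pairs, $\Delta_{xy}F_2(A)=0$.*

**Proof**
Part 1) holds because $\kappa$ and the $\chi_j$ depend only on sweepers. Part 3) holds because $F_2$ depends only on $L$ and the sweepers.

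For 2), note that $\chi_i$ depends on neither $z_j$ nor $x$ when $i\ge j$. So the terms $i>j$ of the sum in (3) contribute zero, and the term $j$ contributes $M^j\chi_j(A)$.

Suppose $\chi_j(A)=0$. Then the four sets involved have the same largest split level, and it exceeds $\ell(j)$. The terms $i<j$ vanish on these sets and $\kappa$ is constant on them. No $\varphi_i$ depends on $z_j$, so the total is zero.

Suppose $\chi_j(A)=1$. We have $0\le\varphi_i\le(N+2)^2$ and $|L_i|\le4N+2$. The remaining contributions therefore have absolute value at most $2(N+2)^2+2(4N+2)\sum_{i<j}M^i$, which is less than $M^j$. □

In an ordering, *pocket $k$* is the set of elements below $z_{2k-1}$ and above $z_{2k}$. For $x\in L$ write $\kappa(x)=\kappa(A_x)$.

**Lemma 3.2**
*The partial order of $F_2$ at $\pi$ is generated by the following pairs, each oriented as in $\pi$:*

(a) *$\{z_j,x\}$ with $x\in L_j$, unless $z_j$ and $x$ lie in a common pocket of level larger than $\ell(j)$;*

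(b) *$\{x,y\}\subseteq L$ with $\kappa(x)=\kappa(y)=j$, provided that the pair occurs in a sum $\Gamma$ of $\varphi_j$, or consists of the top element of $T_j$ and another element of $T_j$.*

**Proof**
Let $Q$ be the partial order generated by these pairs, and let $\sigma$ be a linear extension of $Q$. We claim that two consecutive elements of $\sigma$ have $\Delta F_2>0$ exactly when they form a listed pair.

This claim suffices. The linear extensions of $Q$ are connected by interchanges of consecutive incomparable elements, so they all generate $\mathbf x^\pi$. Each cover of $Q$ is a listed pair and is consecutive in some $\sigma$. Interchanging it changes the vertex, so it is a relation of the vertex.

For $x\in L$, let $\lambda(x)$ be the largest level whose pocket contains $x$ in $\pi$, or 0 if there is none. For a sweeper $x$, define $\lambda(x)$ in the same way, considering only levels larger than its own. By (a), $x$ is comparable in $Q$ with both sweepers of every considered level that is at least $\lambda(x)$. Hence $\lambda(x)$ is the same in $\sigma$ as in $\pi$, and so is $\kappa(x)$ for $x\in L$. In particular, elements of $L$ with different values of $\kappa$ are never consecutive in a linear extension, so they are comparable in $Q$.

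Let $z_j$ and $x\in L_j$ be consecutive in $\sigma$. By Lemma 3.1, their $\Delta F_2$ is zero exactly when $\lambda(z_j)>0$. In that case $\lambda(x)=\lambda(z_j)$, so they share a pocket of level larger than $\ell(j)$ in $\pi$. Conversely, sharing such a pocket gives $\lambda(z_j)>0$. This proves the claim for these pairs.

Let $x,y\in L$ be consecutive in $\sigma$, with common value $\kappa=j$. By Lemma 3.1, only the term $\alpha_{T_j}$ with $x,y\in T_j$ needs discussion. Let $t$ be the top element of $T_j$ in $\pi$. Whenever $w\in T_j-t$ and at least one of $t,w$ has $\kappa=j$, we have $t\succ w$ in $Q$. This follows from (b) if their values of $\kappa$ agree, and from the comparability just noted if they differ. So if $t\in\{x,y\}$, then $t$ is also the top element of $T_j$ in $\sigma$, and $\Delta_{xy}\alpha_{T_j}=1$. Otherwise $t$ is above both in $\sigma$, and $\Delta_{xy}\alpha_{T_j}=0$. □

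An improving pivot is *regular* if its pair is not a gap. We now describe the vertices that regular pivots reach.

For $0\le t\le 2^K-1$, call level $l$ *spent* if the binary digit of $t$ with weight $2^{l-1}$ is 1, and *fresh* otherwise. *Round $t$*, for $t\le2^K-2$, changes the counter from $t$ to $t+1$. In this round let $k$ be the smallest fresh level, and put $a=2k-1$ and $b=2k$. Define three sequences:

- $Z$ consists of $z_1,\dots,z_{a-1}$, in order of decreasing cost;
- $U$ is $u_1,\dots,u_{a-1}$;
- $W$ consists of the messengers of the fresh levels larger than $k$, by increasing index, followed by $R^+$.

An element $x\in\{u_j,z_j\}$ *sits in slot $j$* if $g_j\succ x\succ q_{j+1}$, where the second relation is omitted for $j=N$. We then write $x=o_j$. An expression such as $Z\succ u_b\succ W$ means that the concatenated sequence is a chain. Empty sequences are skipped.

Informally, a round runs as follows. The messenger $u_a$ sinks and releases $z_a$ from its slot. Then $z_a$ rises through $R^+$ and past $Z$, whose members lose their ties to the ruler as they enter pocket $k$. The messenger $u_b$ lifts $U$ and releases $z_b$. Finally $z_b$ returns the members of $Z$ to their slots, rises, and frees the first messenger of the next round.

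**Definition 3.3 (States)**
A *state of round $t$* is generated by the following relations and one row of the table.

(P1) $R$ is a chain, and $u_j\succ q_{j+1}$ and $z_j\succ q_{j+1}$ for $1\le j<N$.

(P2) For each level $l>k$, slots $2l-1$ and $2l$ hold its sweepers if $l$ is fresh, and its messengers if $l$ is spent.

(P3) The sweepers of the spent levels larger than $k$ form a chain of decreasing cost above all other elements.

| State | Elements in slots $\le b$ | Further relations | Pivot |
|---|---|---|---|
| I$_s$, $0\le s<a$ | $u_{s+1},\dots,u_{a-1},z_a,z_b$ | $Z\succ u_b\succ W\succ U$; $\ Z\succ u_a\succ o_{s+1}$; $\ u_s\succ u_a$ and $g_s\succ u_a$ if $s\ge1$ | $(u_a,o_{s+1})$ |
| II | $u_a,z_b$ | $X\succ z_a\succ u_a$; $\ z_a\succ W'$; $\ z_a\succ U'$ | (last of $X$, $z_a$) |
| III$_1$, $k>1$ | $u_a,z_b$ | $z_a\succ u_b\succ W$; $\ z_a\succ U$; $\ u_b\succ u_{a-1}$ | $(u_b,u_{a-1})$ |
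| III$_2$ | $u_a,z_b$ | $z_a\succ U\succ W$; $\ z_a\succ U\succ u_b\succ z_b$ | $(u_b,z_b)$ |
| III$_3$ | $u_a,u_b$ | $z_a\succ U\succ W$; $\ u_a\succ z_b\succ u_b$ | $(u_a,z_b)$ |
| IV$_s$, $1\le s<a$ | $z_{s+1},\dots,z_{a-1},u_a,u_b$ | $z_a\succ U\succ W$; $\ z_s\succ z_b\succ o_{s+1}$; $\ g_s\succ z_b$ | $(z_s,z_b)$, if $z_s\notin Z'$ |
| V | $z_1,\dots,z_{a-1},u_a,u_b$ | $z_a\succ Y\succ z_b\succ Y'$; $\ z_b\succ o_1$ | (last of $Y$, $z_b$) |

In II, $X$ is an initial segment of the sequence $Z,u_b,W,U$ that contains $u_b$, and $W',U'$ are the parts of $W,U$ outside $X$.

In V, the sequence $U,W$ is divided into a nonempty initial segment $Y$ and the rest $Y'$.

States III and IV have a further parameter, an initial segment $Z'$ of $Z$. They include the relations $Z'\succ z_a$, and $z_a\succ z$ for each $z\in Z\setminus Z'$. In IV$_s$, the segment $Z'$ contains none of $z_{s+1},\dots,z_{a-1}$. If $Z'$ is nonempty, then (last of $Z'$, $z_a$) is also a listed pivot of the state.

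**Lemma 3.4**
*If $\pi$ is a linear extension of a state $Q$, then $Q$ is the partial order of $F$ at $\pi$.*

**Proof**
By Lemma 2.1, we must check that the summands of $F$ produce only relations of $Q$, and that they generate every relation in Definition 3.3. The summands $\rho$ and $F_0$ produce exactly (P1). We repeatedly use this consequence of (P1):

$(*)$ The elements of $R^+$, the elements above $h$, and all $g_i,u_i,z_i$ with $i<j$ lie above $g_j$.

*The latches.* At each level larger than $k$, the messengers and sweepers that are not in slots lie above $h$. Suppose that a latch contains some $o_i$ with $i>b$, and take the largest such $i$. By $(*)$, all its other members lie above $o_i$ in $Q$, so it produces only relations of $Q$. The relation $g_i\succ o_i$ is produced by the latch of type $i$ that chooses, at each larger level, the element lying above $h$.

In every other latch the members of levels larger than $k$ lie above $h$, and may be ignored. What remains is $\{g_a,u_a,z_a\}$, $\{g_b,u_b,z_b\}$, $H+u_a$ or $H+z_b$, where $H$ is a latch on the levels smaller than $k$. The first two have bottom elements $o_a$ and $o_b$, and their relations hold in every row.

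Consider $H+u_a$. Outside I, the element $u_a$ sits in slot $a$ and lies below $H$ by $(*)$. In I$_s$, the sweepers of $H$ lie above $h$. Let $i$ be the largest index of a messenger in $H$. If $i>s$, all other members lie above $u_i$ in $Q$. If $i\le s$, they all lie above $u_a$. In particular, take $H$ of type $i$ with a sweeper chosen at every larger level. This gives $g_i\succ u_i$ and $u_a\succ u_i$ for $s<i<a$, and $g_i\succ u_a$ and $u_i\succ u_a$ for $i\le s$.

Consider $H+z_b$. In I, II and III, the element $z_b$ lies below $g_a$, and so below $H$. In IV$_s$, and in V with $s=0$, the messengers of $H$ lie above $h$. Let $i$ be the largest index of a sweeper in $H$. In $Q$, all other members lie above $z_i$ if $i>s$, and above $z_b$ if $i\le s$. Choosing a messenger at every larger level gives $g_i\succ z_i$ for $s<i<a$, and $g_i\succ z_b$ for $i\le s$.

*The pairs (a).* A pocket of level larger than $k$ contains no element of $L$ and no sweeper of smaller level. So each $z_j$ with $j\ge a$ is paired with all of $L_j$. In every row it is comparable with all of $L_j$, by the displayed relations, (P2), (P3) and $(*)$.

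The members of $Z$ in I and II, and those of $Z'$ in III and IV, lie in no pocket of larger level. Each such $z_j$ is again paired with all of $L_j$, and is comparable with all of $L_j$ in $Q$.

Any other member $z_j$ of $Z$ sits in a slot or lies in pocket $k$. In the first case it is comparable with all of $L_j$ in $Q$. In the second case it is paired only with elements outside pocket $k$, and it is comparable with those through $z_a$ or $z_b$.

Thus the pairs (a) give only relations of $Q$. They give all displayed relations between a sweeper and an element of $L$ or another sweeper. They also give (P3), since the elements not directly paired with its sweepers lie below $h$.

*The pairs (b).* A messenger in a slot below $z_b$ is comparable in $Q$ with all of $L$, so it may be ignored. For the other elements of $L$ there are four cases.

- In I they all have $\kappa=a$. Together with the ruler, $\varphi_a$ gives exactly $u_b\succ W\succ U$.
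- In II, those in $X$ have $\kappa=a$, and $\varphi_a$ gives the links among them. The others have $\kappa=b$, and $\varphi_b$ gives the links of $W'$ and of $U'$. The set $T_b$ contributes nothing, since its top element $u_b$ has $\kappa=a$.
- In III and IV they all have $\kappa=b$, which makes $U$ and $W$ chains. If $k>1$, the top element of $T_b$ is $u_b$ in III$_1$ and $u_{a-1}$ afterwards. This gives exactly the remaining displayed relations among $U$, $u_b$ and $W$.
- In V, the elements of $Y$ have $\kappa=b$, and $Y$ is a chain as in the previous case. Let $u_{a'}$ be the first element of $Y$. Then $a'$ is the value of $a$ in round $t+1$, or $N+1$ if round $t$ is the last. The elements of $Y'$ have $\kappa=a'$, and $\Gamma[a'+1,N+1]$ with the ruler makes $Y'$ a chain. The sum $\Gamma[0,a'-1]$ involves only $p$ and ignored messengers.

All the relations of Definition 3.3 have now been produced. □

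The *initial vertex* is the one generated by the ordering

$$u_1,\dots,u_N,\ R^+,\ q_1,g_1,z_1,\ q_2,g_2,z_2,\ \dots,\ q_N,g_N,z_N .$$

This ordering extends state I$_0$ of round 0. We say that a vertex *blocks* a gap if its partial order has an element strictly between the two elements of the gap.

**Theorem 3.5**
*Start at the initial vertex of $\mathbf B(F)$ and make regular pivots in any way.*

1) *The path runs through states of rounds $0,1,\dots,2^K-2$ in this order. Until the last round is complete, one or two regular pivots are available at each vertex.*
2) *Each round takes at least $4N$ and at most $9N$ pivots.*
3) *In each round, every gap of $R^+$ is blocked at some vertex.*
4) *No direction is used twice in a round, and rounds with different values of $k$ use different directions.*

**Proof**
Every cover of a state is one of its generating relations. The relations of (P3) whose lower element lies below $h$ are not covers. Among the other generating relations, the cost increases downwards only for certain gaps and for the pairs listed as pivots, including $(z_s,z_b)$ in IV$_s$.

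We check that the listed pivots are covers.

- In I$_s$, in III$_2$, and in IV$_s$ with $z_s\notin Z'$, the upper element has at most one other generating relation downwards. It comes from (P1), and leads to an element $q_j$ that is not above the lower element.
- In III$_1$, the elements above $u_{a-1}$, other than $u_b$, are sweepers and members of $U$. None of them lies below $u_b$.
- For the remaining listed pivots, every other element above the lower element is also above the upper one.

If $z_s\in Z'$ in IV$_s$, then $z_a$ lies between $z_s$ and $z_b$, so this pair is not a cover. In that case the pivot (last of $Z'$, $z_a$) is available. Hence the regular pivots are exactly the listed ones, and there are one or two of them.

To perform a pivot, interchange its two elements in a linear extension in which they are consecutive. Everything that was above or below one of them is then above or below both. It follows from the table that the new ordering extends the state given below, and Lemma 3.4 identifies the new vertex.

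- I$_s$ leads to I$_{s+1}$, and I$_{a-1}$ leads to II with $X$ the whole sequence.
- In II, each pivot shortens $X$. When $u_b$ is passed we reach III$_1$, or III$_2$ if $k=1$, with $Z'=Z$.
- The pivots in the table then lead through III$_2$, III$_3$, IV$_{a-1},\dots,$ IV$_1$ to V with $Y'$ empty. The additional pivot shortens $Z'$ and changes no other parameter. State V is reached only after $Z'$ has become empty.
- In V, each pivot shortens $Y$. The pivot that empties $Y$ completes the round, and leads to I$_0$ of round $t+1$ if there is one.

This proves 1).

State I accounts for $a$ pivots, II for $a+|W|$, the shortening of $Z'$ for $a-1$, III for at most 3, IV for $a-1$, and V for $a-1+|W|$. The total lies between $2|W|$ and $5a+2|W|$. Since $2N+2\le|W|\le3N+1-a$ and $a<N$, we obtain 2).

In II the sweeper $z_a$ passes through every gap of $R^+$, which gives 3).

The pivots of a round are distinct pairs. In each of them, either the lower element is a sweeper of level $k$, or both elements are messengers and the upper one has level $k$. This gives 4). □

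## 4 The Random Edge Rule

On a single counter, the random edge rule soon pivots on a gap. We prevent this by using many counters with a common ruler.

We first need counters that block the gaps in the lower half of $R$. With $x^{**}=x$, the map $x\mapsto x^*$ reverses the ruler. Extend it to the messengers and sweepers by introducing new elements $x^*$ with $c(x^*)=-c(x)$. The *mirrored counter* has the submodular function

$$F^*(A^*)=F(V\setminus A)-F(V).$$

Starring and reversing an ordering negates its greedy vector, up to the relabelling $x\mapsto x^*$. So the partial orders of $F^*$ are the starred reverses of those of $F$, and improving pivots correspond to improving pivots. The chain $R$ is preserved. Hence Theorem 3.5 holds for the mirrored counter, with $R^+$ replaced by the part of $R$ from $p^*$ downwards.

Take several ordinary and mirrored counters that share $R$ and are otherwise disjoint, and let $f$ be the sum of their functions. Choose for each counter a vertex at which $R$ has its original order. By Lemmas 2.1 and 2.2, these vertices add up to a vertex of $\mathbf B(f)$, and the following holds.

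**Lemma 4.1**
*The improving pivots at such a vertex are the regular pivots of the individual counters, together with the improving pivots on gaps that no counter blocks. A regular pivot changes the vertex of its own counter only, and preserves the order of $R$.*

The last sentence holds because the pair of a regular pivot contains an element outside $R$, on which the other summands do not depend.

**Proof of Theorem 1.2, part 1)**
Let $K\ge10$ and $m=240N^2$. Take $m$ ordinary and $m$ mirrored counters. The number of elements is $4N+2+4mN=\Theta(K^3)$.

*One counter in continuous time.* Start a counter at its initial vertex, and let each available regular pivot occur at rate 1. Let $\xi(\theta)$ be its vertex at time $\theta$. By Theorem 3.5, the total rate is 1 or 2 until the last round ends. Reaching the last round takes at least $4N(2^K-2)$ pivots. By Markov's inequality,

$$\Pr\big(\xi\text{ reaches the last round by time }2^K+37N\big)\le\frac{2(2^K+37N)}{4N(2^K-2)}\le\frac14.\tag{4}$$

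Fix a time $\theta\le2^K$ and a gap in the half of the ruler served by this counter. With probability at least $3/4$, the last round has not been reached at time $\theta$. In that case a vertex blocking the gap is reached within $18N$ further pivots. This takes expected time at most $18N$, and so time at most $36N$ with probability at least $1/2$. The counter then stays at that vertex for an exponential time of rate at most 2. Truncated at 1, this stay has mean at least $(1-e^{-2})/2>0.43$. So the expected time during $[\theta,\theta+37N]$ for which the gap is blocked is at least $\frac34\cdot\frac12\cdot0.43$.

Let $\tau$ be uniform on $[0,37N]$ and independent of $\xi$. For every $\theta\le 2^K$ we obtain

$$\Pr\big(\xi(\tau+\theta)\text{ blocks the gap}\big)\ \ge\ \frac{3\cdot0.43}{8\cdot37N}\ \ge\ \frac1{240N}.\tag{5}$$

*All counters together.* Let the $2m$ counters follow independent copies of the shifted process $\theta\mapsto\xi(\tau+\theta)$, or of its mirror image. Their vertices at $\theta=0$ define a random starting vertex of $\mathbf B(f)$. Give each gap an independent Poisson clock of rate 1. Call it a *failure* when this clock rings while no counter blocks the gap.

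By Lemma 4.1, up to the first failure every improving edge of $\mathbf B(f)$ is taken at rate 1. So up to that moment the successive vertices are those of the random edge rule.

By (5), a given gap is unblocked at a given time $\theta\le2^K$ with probability at most

$$\Big(1-\frac1{240N}\Big)^m\le e^{-N}.$$

The clocks are independent of the counters. Hence the expected number of failures during $[0,2^K]$ is at most

$$(4N+1)\,2^Ke^{-N}=(8K+1)(2/e^2)^K .$$

*Counting pivots.* Until a counter finishes its last round, its pivots dominate a Poisson process of rate 1. By (4) and Chebyshev's inequality, it makes at least $2^{K-1}$ pivots during $[0,2^K]$ with probability at least $1/2$. So with probability at least $1-2^{1-m}$, some ordinary counter and some mirrored counter both do so.

The random edge rule therefore makes at least $2^K$ pivots with probability at least

$$1-(8K+1)(2/e^2)^K-2^{1-m}.$$

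This is an average over the starting vertex, so the same bound holds for some fixed starting vertex. For a given $n$, take $K$ as large as possible. Then $K=\Theta(n^{1/3})$, and the reductions in Section 2 complete the proof. □

## 5 Deterministic Pivoting Rules

**Proof of Theorem 1.3**

1) Take one counter, so that $n=6N+2$. Each term $\alpha_H$ of $F_0$ and $\beta_H$ of $F_1$ contains only one element of $R$. The only elements of $R$ on which the $\varphi_j$ depend are $p$ and $h$, and these do not form a gap. By (2) and Lemma 3.1, a pivot on a gap therefore has $\Delta F=1$, and gains at most $4N+6$. A regular pivot has $\Delta F\ge4N+7$ and a cost difference of at least 1. So the rule makes regular pivots until the last round ends. By Theorem 3.5 it makes at least $2^K$ of them.

2) Take one counter. Refine $R$ to a longer chain by inserting $4N+6$ new elements in each gap, with costs that interpolate linearly between the ends of the gap. Add $\alpha_G$ to the function for every consecutive pair $G$ of the longer chain, and start with this chain in order. Now $n=O(K^2)$.

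By Lemma 2.2, the regular pivots of the counter remain available. Every other improving pivot is on a consecutive pair of the longer chain, and has cost difference less than 1. All vectors $\mathbf e_y-\mathbf e_x$ have the same length, so the rule prefers the regular pivots. It makes at least $2^K$ of them.

3) Assign two counters to each gap: ordinary ones for the gaps of $R^+$, and mirrored ones for the rest. Again $n=O(K^2)$. Say that a counter is *at home* if it is in state II of a round with $t$ even, so that $k=1$, and $z_1$ (or $z_1^*$) lies in its assigned gap. Start every counter at home in round 0.

A *lap* is the passage from one home state to the next. Each counter has $2^{K-1}-1$ laps. At home it has exactly one regular pivot, which always has the same direction. No direction is used twice in a lap. Indeed, a lap consists of the end of a round with $k=1$, a whole round with $k>1$, and the beginning of a round with $k=1$. For an ordinary counter, the last piece uses only $(u_1,z_1)$ and the pairs $(x,z_1)$ with $x\in R^+$ below the home position of $z_1$. None of these occurs in the first piece, and Theorem 3.5(4) excludes all other repetitions. The mirrored case is symmetric.

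Number the counters, and break ties in favour of the directions of the counter with the smallest number. Suppose that all counters are at home, that the first $i-1$ have made $s+1$ laps, and that the others have made $s$ laps. Their available directions have then been used $s+1$ and $s$ times, respectively. So counter $i$ is selected. During its lap, each of its available directions has been used at most $s$ times, so it is preferred to the other counters until it is home again. Meanwhile every gap is blocked by a counter at home, so by Lemma 4.1 there is no other improving pivot.

By induction all laps are completed, which takes at least $2^K$ pivots. □

## 6 Polymatroid Fractional Programming

The algorithm of [16] starts at the origin. The next lemma shows that a fractional objective can force it from there to any prescribed vertex of the base polytope, and then imitate a linear objective.

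**Lemma 6.1**
*Let $f_0$ be submodular with $f_0(\emptyset)=0$, let $\pi$ be an ordering of $S$, and let $\mathbf c$ have distinct entries. For every sufficiently small $\delta>0$, the function $f(A)=|A|+\delta f_0(A)$ is a polymatroid function, and there is an objective of the form (1) on $\mathbf P(f)$ such that:*

1) *from the origin, the first $n$ pivots are forced and lead to $\mathbf x^\pi$;*
2) *at each vertex of $\mathbf B(f)$, the improving edges are exactly the edges of $\mathbf B(f)$ that improve $\mathbf c^T\mathbf x$.*

**Proof**
For small $\delta$ the function $f$ is strictly increasing. Number the elements $1,\dots,n$ according to $\pi$. For $i=0,\dots,n-1$ define recursively

$$\gamma_i=\frac{r_1+\dots+r_i}{n-i},\qquad r_{i+1}=n^{-i}-\gamma_i .$$

For $i\le n-2$ we get $\gamma_{i+1}-\gamma_i=n^{-i}/(n-i-1)>n^{-i-1}$, and hence

$$r_{i+1}+\gamma_i>0>r_{i+2}+\gamma_i .\tag{6}$$

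In particular $r_1>\dots>r_n$. Also $r_1+\dots+r_n=r_n+\gamma_{n-1}=n^{1-n}>0$.

Put $\mathbf w=\mathbf 1+\delta\mathbf c$ and $d_0=\delta^2+\max\{\mathbf w^T\mathbf x:\mathbf x\in\mathbf P(f)\}$, and take the objective

$$\psi(\mathbf x)=\frac{\mathbf r^T\mathbf x}{d_0-\mathbf w^T\mathbf x}.$$

Its denominator is positive on $\mathbf P(f)$. A feasible direction at $\mathbf x$ is improving exactly when it has positive inner product with $\mathbf r+\psi(\mathbf x)\mathbf w$.

For $i<n$, let $\mathbf v^i$ be the vertex of $\mathbf P(f)$ that agrees with $\mathbf x^\pi$ in the first $i$ coordinates and is zero elsewhere. As $\delta\to0$ we have $\psi(\mathbf v^i)\to\gamma_i$. By (6), for small $\delta$ the entries of $\mathbf r+\psi(\mathbf v^i)\mathbf w$ strictly decrease, and exactly the first $i+1$ are positive.

At $\mathbf v^i$ the constraints of the sets $\{1,\dots,j\}$, $j\le i$, are tight. So $-\mathbf e_l$ is feasible only for $l\le i$, the direction $\mathbf e_j-\mathbf e_l$ only for $l<j$, and $\mathbf e_j$ only for $j>i$. By Lemma 2.1(4), an improving edge must have direction $\mathbf e_{i+1}$. This direction is feasible and improving, so an improving edge exists. It ends at $\mathbf v^{i+1}$, where $\mathbf v^n=\mathbf x^\pi$. This proves 1).

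Since $\mathbf w>\mathbf 0$, the maximum in the definition of $d_0$ is attained on $\mathbf B(f)=\mathbf 1+\delta\mathbf B(f_0)$. On this face $\mathbf w^T\mathbf x$ varies by $O(\delta^2)$, while $\mathbf r^T\mathbf x\to n^{1-n}$. Hence $\delta\psi(\mathbf x)\to\infty$ uniformly on $\mathbf B(f)$. For small $\delta$ the entries of $\mathbf r+\psi(\mathbf x)\mathbf w$ are therefore positive and ordered like those of $\mathbf c$. This proves 2). □

**Proof of Theorem 1.2, part 2)**
Take the function, the costs and the starting vertex from Section 4. As long as $R$ keeps its order, no cover joins two elements of equal cost. So we may perturb the costs to be distinct without affecting the analysis. Apply Lemma 6.1 with an ordering that generates the starting vertex.

All the inequalities needed in that lemma have margins of at least $2^{-\mathrm{poly}(n)}$, and the data have polynomially many bits. So $1/\delta$ can be chosen as an integer with polynomially many bits. Scaling by $1/\delta$ gives the explicit function $f_0(A)+|A|/\delta$, which also serves for part 1). After $n$ forced pivots, the random edge rule behaves exactly as in Section 4. □

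**Remarks**

(1) The lower bound for the random edge rule cannot be obtained from the functions $\alpha_H$ and $\beta_H$ alone. Suppose that $f$ is a nonnegative combination of these, plus a modular function. This class includes coverage functions and cut functions of hypergraphs. For a linear objective with distinct costs, the rule makes at most $n^4/4$ pivots on $\mathbf B(f)$ in expectation.

To see this, let $I_j$ consist of the $j$ cheapest elements. Once the constraint of $S\setminus I_j$ is tight, it stays tight. At a nonoptimal vertex take the least $j$ for which it is not tight, and let $x$ be the $j$-th cheapest element. Then some improving pivot $(x,y)$ is available, and $x$ will never again be the lower element of a pivot.

After one pivot $(x,y)$, the element $x$ is never again the top element of a term $\alpha_H$ with $y\in H$. A second pivot $(x,y)$ must therefore come from a term $\beta_H$. It makes $x$ the bottom element of $H$ permanently, so there is no third. Thus there are fewer than $n^2$ pivots of this kind in all. A partial order has at most $n^2/4$ covers, so each step is of this kind with probability at least $4/n^2$.

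(2) On a single counter, Theorem 3.5 gives $2^{\Omega(n)}$ pivots for any rule that postpones the gap directions. Examples are a fixed priority order of the directions with the gaps last, and the rule that takes the most often selected direction with ties broken by that order.

(3) We do not know the right exponent in Theorem 1.2. In particular, we leave open whether the random edge rule can need $2^{\Omega(n)}$ pivots on a polymatroid.
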